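# The Optimal Simulation Budget for Ranking the Top m of Many Randomly Spaced Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many replications a sequential procedure needs to rank the top $m$ of $k=O(m)$ designs correctly as $m\to\infty$. The outputs have known scales and a known smooth, strongly log-concave noise density. The gaps between consecutive means are i.i.d. with a positive density on $(\delta,\infty)$, where $\delta\ge0$ is known. If the inverse squared gap has a finite mean, the best attainable probability of correct ranking jumps from 0 to 1 at the budget $\tau m\log m$. Here $\tau$ is the limiting value per design of a Kullback–Leibler linear program. An algorithm that does not know the gap distribution attains this threshold. The static allocation that maximizes the large deviation rate, even when given the true means, attains it if and only if the noise is normal and $\delta=0$. When small gaps follow a heavier power law, that allocation needs twice the optimal budget at the critical exponent (for normal noise), and it loses a factor of order $\log m$ beyond it.

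## 1. Introduction

Simulation is often the only way to compare the designs of a discrete event system, and its cost is measured in replications. Bechhofer [1] asked how many are needed to rank normal populations whose means are at least $\delta$ apart. Optimal computing budget allocation (OCBA) [2] asks how a fixed number of them should be divided. Glynn and Juneja [3] gave OCBA a rigorous form by maximizing the large deviation rate of the error probability over static allocations.

Xiao and Lee [4] applied this approach to ranking the top $m$ of $k$ designs with $\delta$-separated means and not necessarily normal outputs; complete ranking is treated in [5]. Their goal is to maximize the probability of correct ranking. They replace this probability by its rate, and they optimize over static allocations computed from the true distributions. We call the result the *LD rule*. This leaves open what the best procedure can achieve for the original goal, and how close the LD rule comes.

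Most later work on such questions fixes $k$ and concerns the single best design. There, adaptive procedures cannot match the optimal static rate on all instances [6, 7]; see [8] for the limits and value of targeting that allocation. As the error probability tends to zero, the optimal expected sample size is given by a Kullback–Leibler program [9, 10]. For many designs, the order of the budget is known for selecting the best [11], and gap-dependent bounds are known for coarse ranking [12]. Sharp constants are known for sorting from binary comparisons with a fixed error probability [13], a model that has no gaps. We know of no earlier determination of the first-order optimal budget for ranking many designs from their outputs.

We give such a determination for $k=O(m)$, location families with known smooth and strongly log-concave noise, and i.i.d. gaps $G$ with a positive density on $(\delta,\infty)$. Table 1 summarizes the main result, Theorem 13. The lower bounds apply to every sequential procedure, even one that knows the gap distribution. The upper bounds come from one algorithm that does not know it.

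**Table 1:** Budget needed for a fixed probability of correct ranking, averaged over the means.

| Gap distribution | Best sequential procedure | LD rule with the true means |
|---|---|---|
| A: $EG^{-2}<\infty$ (includes every $\delta>0$) | $\sim\tau\, m\log m$ | $\sim\tau_{\rm LD}\,m\log m$ |
| B: density $\sim2\kappa g$ at 0, normal noise | $\sim\bar s\kappa\, m\log^2m$ | $\sim2\bar s\kappa\, m\log^2m$ |
| C: $P(G\le g)\sim\kappa g^\beta$, $\beta<2$ | order $m^{2/\beta}$ | order $m^{2/\beta}\log m$ |

We prove that $\tau\le\tau_{\rm LD}$, with equality exactly when $\delta=0$ and the noise is normal. Thus separation and nonnormality, two features of the setting of [4], each let a procedure that does not know the means beat the rule that does. For $\delta>0$, our upper bound also holds for every separated vector of means.

Several ingredients are borrowed. The program defining $\tau$ has the form used in [9, 10]. Sharing one budget among many sequential tests appears in [14]. Our algorithm uses a split likelihood ratio test [15] and a boundary of the type introduced by Lai [16]. The new steps are the locality of the program, the lower bounds at constant confidence, and the comparison with the LD rule.

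Section 2 formulates the problem, and Section 3 studies the program. Section 4 proves the lower bounds. Section 5 gives the algorithm, Section 6 compares it with the LD rule, and Section 7 concludes.

## 2. Problem Formulation

In the analysis, designs are numbered so that $\mu_1<\dots<\mu_k$, and smaller is better. A procedure sees only their labels. It takes at most $n$ replications, choosing each design in the light of earlier observations, and reports an ordered list of $m$ labels. The event CR is that the list is $1,\dots,m$, and FR is its complement. Throughout, $m\to\infty$, $m<k=O(m)$, and $L=\log m$.

**Assumption 1.** Replication $t$ of design $i$ is $\mu_i+\sigma_i\xi_{it}$. The scales $\sigma_i\in[1,\bar\sigma]$ are known. The $\xi_{it}$ are i.i.d. with mean 0, variance 1, and known density $e^{-V}$, where $V\in C^2$ and $0<a\le V''\le\bar a$.

The lower bound 1 on the scales only fixes the unit. For normal noise we take $a=\bar a=1$.

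**Assumption 2.** We have $\mu_1=0$. The gaps $G_i=\mu_{i+1}-\mu_i$ are i.i.d. with distribution function $F$ and a density $f$ that is positive on $(\delta,\infty)$ and zero elsewhere, where $\delta\ge0$ is known. The scales are i.i.d., and the labels are a uniformly random permutation. Gaps, scales, labels and noise are independent. The gap, scale and noise distributions do not depend on $m$.

Under Assumption 2, probabilities include this randomness. Put $\bar s=E(\sigma_1+\sigma_2)^2$. We consider three cases, with limits taken as $g\downarrow0$.

- **Case A.** $EG^{-2}<\infty$.
- **Case B.** $\delta=0$, $f$ is continuous, $f(g)\sim2\kappa g$ with $\kappa>0$, and the noise is normal.
- **Case C.** $\delta=0$ and $F(g)\sim\kappa g^\beta$ with $\kappa>0$ and $0<\beta<2$.

For example, exponential gaps fall under Case C, and exponential gaps conditioned to exceed $\delta>0$ fall under Case A. The letters $c,C$ denote positive constants that do not depend on $m$.

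Define the Kullback–Leibler divergence of a shift and the Cramér rate function by
$$d(u)=E[V(\xi+u)-V(\xi)],\qquad I(u)=\sup_\theta\{\theta u-\log Ee^{\theta\xi}\}.$$
Put $d_i(u)=d(u/\sigma_i)$ and $I_i(u)=I(u/\sigma_i)$. Both $d$ and $I$ vanish at 0 together with their first derivatives. By the Cramér–Rao and Brascamp–Lieb inequalities [17], every density proportional to $e^{\theta x-V(x)}$ has variance in $[1/\bar a,1/a]$. Hence
$$a\le d''\le\bar a,\qquad a\le I''\le\bar a,\qquad Ee^{\theta\xi}\le e^{\theta^2/(2a)}.\tag{1}$$

For $i<j$ and weights $w\ge0$, let
$$r_{ij}(w)=\min_x\{w_iI_i(x-\mu_i)+w_jI_j(x-\mu_j)\}.$$
The rate maximization problem of [4] is equivalent to
$$H=\min\Big\{\sum_iw_i:\ r_{i,i+1}(w)\ge1\ (i<m),\ \ r_{mj}(w)\ge1\ (j>m)\Big\},\tag{2}$$
and the optimal rate is $1/H$. The LD rule takes a minimizer $w$, gives design $i$ exactly $\lceil nw_i/H\rceil$ replications, and ranks the sample means. We do not charge it for rounding up.

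Fix $p\in(0,1)$. Let $n^*(p)$ be the least budget at which some procedure has $P({\rm CR})\ge p$. Let $n^{\rm LD}(p)$ be the least budget at which the LD rule does.

## 3. Budget Function of the Ranking Problem

Call a vector *separated* if its entries are distinct and pairwise at least $\delta$ apart. Let $x$ have distinct entries indexed by a set of designs. An *alternative* to $x$ is a separated vector $\lambda$ whose entries are in a different order. Define
$$D_w(x,\lambda)=\sum_iw_id_i(x_i-\lambda_i),$$
$$T(x)=\min\Big\{\sum_iw_i:\ w\ge0,\ D_w(x,\lambda)\ge1\text{ for all alternatives }\lambda\Big\}.\tag{3}$$
An alternative is *pinned* if the lowest and highest designs of $x$ keep their values and remain lowest and highest. Let $T^\circ(x)$ be the value of (3) when only pinned alternatives are used.

Since $d\ge0$ and $d''\le\bar a$, we have $d'^2\le2\bar ad$, so $\sqrt d$ is Lipschitz. Minkowski's inequality gives
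$$\big|D_w(x,\lambda)^{1/2}-D_w(x',\lambda')^{1/2}\big|\le C\Big(\sum_iw_i(x_i-\lambda_i-x_i'+\lambda_i')^2\Big)^{1/2}.\tag{4}$$

Suppose that $x$ is increasing, with gaps $g_i$. Every alternative inverts an adjacent pair, so
$$D_w(x,\lambda)\ge\min_i\tilde r_i(w),\qquad \tilde r_i(w)=\min_{\substack{u,v\ge0\\u+v=g_i+\delta}}\{w_id_i(-u)+w_{i+1}d_{i+1}(v)\}.\tag{5}$$
Adding weight $C/g_i^2$ at both ends of each gap shows that
$$T(x)\le C\sum_ig_i^{-2}.\tag{6}$$

Now let $x$ be separated. A pinned alternative for an interval of ranks extends to a pinned alternative for $x$. Hence, for intervals $J_b$ that overlap in at most an endpoint,
$$\sum_bT^\circ(x_{J_b})\le T^\circ(x)\le T(x).\tag{7}$$

If $\delta=0$, two adjacent designs can be moved just past each other without disturbing the rest. The constraints of (3) are then exactly $\tilde r_i(w)\ge1$. In that case $T$ is superadditive over disjoint intervals, and $T^\circ(x)$ is the value of $T$ for $x$ without its two extreme entries.

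For $\delta>0$, an inversion can push a long chain of other designs. The next lemma shows that the program is still local.

**Lemma 3.** *Let $\delta>0$. Then $T(x)-T^\circ(x)=o(B)$ as $B\to\infty$, uniformly over the scales and over separated $x_1<\dots<x_B$.*

*Proof.* Fix $\eta\in(0,1/2)$, and let $w^\circ$ attain $T^\circ(x)$. By (6), $\sum w_i^\circ\le CB$. Call design $i$ *heavy* if $w_i^\circ>h$, where $h$ is chosen below. There are at most $CB/h$ heavy designs.

Form $w$ from $w^\circ$ by three additions. In describing them we consider only vectors $\lambda$ with $D_w(x,\lambda)<1$.

1. Add $\eta$ to every weight. Then no design moves more than $R_0=C\eta^{-1/2}$.
2. Add $C/\delta^2$ to each design within distance $2R_0$ of a heavy or extreme design, including that design. These designs then move less than $\delta$.
3. Add $C/u^2$ to the two extreme designs, so that they move at most $u$.

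Let $\lambda$ be an alternative with $D_w(x,\lambda)<1$. In every inverted pair, one design moves at least $\delta$, and the two start within $2R_0$ of each other. So no heavy or extreme design is in an inverted pair. At most $C/(\eta\delta^2)$ designs move $\delta$ or more, and each is inverted with at most $4R_0/\delta$ others. The number of designs in inverted pairs is therefore at most a constant $J_\eta$.

Let $\pi(i)$ be the rank of $\lambda_i$. Put $\lambda_1'=x_1$ and $\lambda_B'=x_B$. For the other designs, let $\lambda_i'$ be the point of
$$[\,x_1+(\pi(i)-1)\delta,\ \ x_B-(B-\pi(i))\delta\,]$$
nearest to $\lambda_i$. This operation clips the nondecreasing sequence $\lambda_{\pi^{-1}(j)}-j\delta$ to a fixed interval. Hence $\lambda'$ is a pinned alternative with the same order as $\lambda$, and $|\lambda_i'-\lambda_i|\le u$.

If $i$ is in no inverted pair, then $\pi(i)=i$ and $x_i$ lies in the displayed interval. Thus $\lambda_i'$ lies between $\lambda_i$ and $x_i$, and its term in $D_{w^\circ}$ does not increase. Applying (4) to the remaining designs gives
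$$1\le D_{w^\circ}(x,\lambda')^{1/2}\le D_w(x,\lambda)^{1/2}+Cu\sqrt{J_\eta h}.$$

Choose $h$ so that the second addition costs at most $\eta B+C_\eta$. Then choose $u$ so that the last term above is at most $\eta$. The weights $w/(1-\eta)^2$ are feasible in (3), so $T(x)\le T^\circ(x)+C\eta B+C_\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

Write $\mu_{[j]}=(\mu_1,\dots,\mu_j)$.

**Theorem 4.** *Under Assumptions 1 and 2, in Case A, there are constants $0<\tau\le\tau_{\rm LD}<\infty$ such that*
$$\frac{T(\mu_{[m]})}m\to\tau,\qquad\frac Hm\to\tau_{\rm LD}\quad\text{in probability},\qquad \tau=\lim_{B\to\infty}\frac{ET^\circ(\mu_{[B]})}{B-1}.$$
*Moreover, $\tau=\tau_{\rm LD}$ if and only if $\delta=0$ and the noise is normal.*

*Proof.* We use Kingman's theorem [18]: a stationary ergodic superadditive process whose mean grows at most linearly converges, after division by its length, almost surely and in mean to the supremum of its normalized means. By (6) and (7), this applies to $T^\circ$ and gives a limit $\tau$. The limit is positive because two interior designs can be exchanged. Lemma 3 transfers the limit to $T$ when $\delta>0$, and the remark before that lemma does so when $\delta=0$.

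Let $H'(\mu_{[m]})$ be the value of (2) without the constraints $r_{mj}\ge1$. It is superadditive and satisfies the bound (6), so $H'/m$ has a limit $\tau_{\rm LD}$. Also
$$0\le H-H'\le C\sum_{j>m}(\mu_j-\mu_m)^{-2}=O_P(1),\tag{8}$$
by the strong law of large numbers. This bound holds in all three cases.

Next, $d(u)-I(u)$ is the divergence of the law of $\xi+u$ from the exponential tilt of $\xi$ with mean $u$. Hence $d\ge I$. Equality at $u$ forces $V(\cdot-u)-V(\cdot)$ to be affine, so that $u$ is a period of $V''$. Unless the noise is normal, these periods form a countable group $\Gamma$.

Consider the reflected means $-\mu_{[m]}$. The sequence of gaps and scales has the same law when reversed, so $H'(-\mu_{[m]})/m\to\tau_{\rm LD}$. The constraints of this program are $\hat r_i(w)\ge1$, where
$$\hat r_i(w)=\min_{\substack{u,v\ge0\\u+v=G_i}}\{w_iI_i(-u)+w_{i+1}I_{i+1}(v)\}.$$
Let $\rho_i$ be the infimum of $\tilde r_i(w)/\hat r_i(w)$ over positive weights. It depends only on $G_i,\sigma_i,\sigma_{i+1}$.

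If $\delta>0$, then $d\ge I$ and the convexity of $I$ give $\rho_i\ge1+\delta/G_i$.

If $\delta=0$ and the noise is not normal, then almost surely $G_i\notin\sigma_i\Gamma+\sigma_{i+1}\Gamma$. The ratio then exceeds 1 for all positive weights. It is continuous in $w_{i+1}/w_i$, and its limits at the two ends are $d_i(-G_i)/I_i(-G_i)$ and $d_{i+1}(G_i)/I_{i+1}(G_i)$. Both exceed 1, so again $\rho_i>1$.

In either situation, let $w$ attain $H'(-\mu_{[m]})$. Its constraints force $w_i\ge cG_i^{-2}$ for $i<m$. Divide each $w_i$ by the smallest value of $\rho$ over the gaps adjacent to $i$. By (5), the new weights are feasible for $T(\mu_{[m]})$. The saving is at least
$$c\sum_{1<i<m}G_i^{-2}\Big(1-\frac1{\min(\rho_{i-1},\rho_i)}\Big),$$
which grows linearly in $m$ by the ergodic theorem. Thus $\tau<\tau_{\rm LD}$.

Finally, if $\delta=0$ and the noise is normal, then $T(\mu_{[m]})=H'(\mu_{[m]})$. ∎

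## 4. Lower Bounds for All Sequential Procedures

Define
$$\Lambda_i(N,u)=\sum_{t\le N}[V(\xi_{it}+u/\sigma_i)-V(\xi_{it})]-Nd_i(u).$$
With sample sizes $N=(N_i)$, the likelihood of $\lambda$ relative to the true means is
$$\exp\Big\{-D_N(\mu,\lambda)-\sum_i\Lambda_i(N_i,\mu_i-\lambda_i)\Big\}.\tag{9}$$

**Lemma 5.** *For all $N_0$ and $R$, we have $E\max_{N\le N_0}\sup_{|u|\le R}|\Lambda_i(N,u)|\le CR\sqrt{N_0}$.*

*Proof.* The supremum is at most $\int_{-R}^R|\sum_{t\le N}(V'(\xi_{it}+v)-d'(v))|\,dv$. For each $v$, the summands are independent and centered, with variance at most $\bar a^2$. Apply Doob's $L^2$ inequality. ∎

A *window* is an interval of $B$ consecutive ranks in $\{1,\dots,m\}$. Fix windows that overlap in at most an endpoint. Reveal the scale attached to every label, the set of labels interior to each window, and the label and mean of every other design.

Given this information, the labelled interior means of different windows are independent. In window $b$, their density $\Pi_b$ is proportional to the product of $f$ over its $B-1$ gaps. Independence persists if we also reveal, for each window, a function of its interior means. Let $e_b$ be the posterior probability, given all revealed information and all observations, that the order in window $b$ differs from the order that is in fact true.

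**Lemma 6.** *For every procedure and every $t>0$, we have $P({\rm CR},\ \sum_be_b\ge t)\le e^{-t}$.*

*Proof.* Under adaptive sampling, the likelihood is a product over designs. So the windows are independent under the posterior. Let $\hat e_b$ be the posterior probability that the reported list does not rank window $b$ correctly. The posterior probability of CR is at most $\prod_b(1-\hat e_b)\le\exp(-\sum_b\hat e_b)$. The $\hat e_b$ are functions of the conditioning information, and they equal the $e_b$ on CR. ∎

**Theorem 7.** *Under Assumptions 1 and 2, the following hold for every sequence of procedures.*

*(A) In Case A, if $\limsup n/(mL)<\tau$, then $P({\rm CR})\to0$.*

*(B) In Case B, if $\limsup n/(mL^2)<\bar s\kappa$, then $P({\rm CR})\to0$.*

*(C) In Case C, $P({\rm CR})\le\exp(-cmn^{-\beta/2})$ for $m\ge2$ and $n\ge1$.*

*Proof.* **(A)** Write $t_B=ET^\circ(\mu_{[B]})$. Choose $B\ge4$ and $\eta>0$ with
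$$\limsup\frac n{mL}<\frac{(1-3\eta)t_B}{B-1}.$$
Use $q=\lfloor(m-1)/(B-1)\rfloor$ consecutive windows, and let $T_b^\circ$ be the value of $T^\circ$ in window $b$.

If $\sum w_i\le(1-\eta)T_b^\circ$, then $w/(1-\eta/2)$ is infeasible. Hence some pinned alternative has $D_w(\mu,\lambda)<1-\eta/2$. Moving it slightly toward the equally spaced vector with the same order and endpoints makes all its gaps exceed $\delta$. Since $f$ is positive there,
$$\Pi_b\{\lambda:\ \lambda\text{ has the wrong order},\ D_w(\mu,\lambda)<1-\eta/2\}>0.$$
By Fatou's lemma, this probability is lower semicontinuous in $w$. It therefore has a minimum $c_b>0$ over the compact set of such weights.

For a large constant $K$, call window $b$ *regular* if its length and $T_b^\circ$ are at most $K$, if $c_b\ge1/K$, and if
$$\sum_{i\text{ interior}}\ \max_{N\le KL}\ \sup_{|u|\le K}|\Lambda_i(N,u)|\le L^{2/3}.$$
These conditions are independent across windows and do not involve the procedure. By Lemma 5, the last one holds with probability tending to 1. For large $K$, the law of large numbers gives
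$$\sum_{b\text{ regular}}T_b^\circ\ge(1-\eta)qt_B$$
with probability tending to 1.

Call a window *light* if its interior designs receive at most $(1-\eta)T_b^\circ L$ replications in total. The budget forces $\sum_{b\text{ not light}}T_b^\circ\le(1-2\eta)qt_B$ for large $m$. So at least $\eta qt_B/K$ windows are both regular and light.

In such a window, apply (9) with $w=N/L$. The likelihood ratio is at most $\exp(L^{2/3})$ everywhere. It is at least $\exp\{-(1-\eta/2)L-L^{2/3}\}$ on a set of wrongly ordered vectors of prior probability at least $1/K$. Hence
$$e_b\ge K^{-1}m^{-1+\eta/2}\exp(-2L^{2/3}).$$
It follows that $\sum_be_b\to\infty$ in probability, and Lemma 6 proves (A).

**(B)** Fix a small $\eta>0$, a large $K$, and $Q=K^{1/\eta}$. For $2\le j\le m-2$, consider the window $\{j-1,\dots,j+2\}$. We apply Lemma 6 separately to the three residue classes of $j$ modulo 3.

Let $s_j=\sigma_j+\sigma_{j+1}$. Denote the two interior labels, in label order, by $\mathsf u,\mathsf v$, and write their means as
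$$\mu_{\mathsf u}=z-\sigma_{\mathsf u}\theta/s_j,\qquad\mu_{\mathsf v}=z+\sigma_{\mathsf v}\theta/s_j,\qquad|\theta|=G_j.$$
Reveal $z$ and the integer power $\gamma_j$ of $Q$ for which $\gamma_j<G_j\le Q\gamma_j$. Put $\ell_j=\log(mG_j^2)$. Call $j$ *regular* if
$$\eta L\le\ell_j\le(1-\eta)L,\qquad G_j\ge K\gamma_j,\qquad G_{j-1},G_{j+1}\in[1/K,K],$$
and if both interior designs satisfy $|\sum_{t\le N}\xi_{it}|\le L^{1/4}\sqrt N$ for all $N\le m^2$. The maximal inequality on dyadic ranges of $N$ shows that this last condition fails with probability at most $CLe^{-\sqrt L/4}\to0$.

For regular $j$, we have $Q\gamma_j\to0$. Thus the two outer factors of the density vary by a bounded ratio over the possible values of $\theta$. Since $f(g)\sim2\kappa g$, the values $\theta'$ with the wrong sign and $|\theta'|<2\gamma_j$ have conditional prior probability at least $c(K,Q)>0$.

Replacing $\theta$ by $\theta'$ gives the divergence $(N_j+N_{j+1})(\theta-\theta')^2/(2s_j^2)$. Call $j$ *light* if
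$$N_j+N_{j+1}\le(1-2\eta)\,2s_j^2\ell_j/G_j^2.$$
The normal likelihood, divided by its unconstrained maximum, is $\exp\{-D_N(\bar X,\lambda)\}$, where $\bar X$ is the vector of sample means. The triangle inequality therefore gives, for regular light $j$,
$$e_j\ge c(K,Q)\exp\Big\{-\big[(1+2/K)\sqrt{(1-2\eta)\ell_j}+L^{1/4}\big]^2\Big\}\ge e^{-(1-\eta)\ell_j},$$
provided that $K$ and then $m$ are large.

By Lemma 6, on CR and outside an event of probability $3/m$, these bounds sum to at most $3L$. In that event,
$$\sum_{j\text{ regular, light}}\ell_jG_j^{-2}\le mL\sum_{j\text{ regular, light}}e^{-\ell_j}\le3L^2m^{1-\eta^2}.$$
Regular pairs are disjoint for large $m$, so
$$n\ge(1-2\eta)\sum_{j\text{ regular}}2s_j^2\ell_jG_j^{-2}-o(mL^2).\tag{10}$$

In the relevant range, $g^{-2}f(g)\,dg\sim\kappa\,d\ell$. The condition $G_j\ge K\gamma_j$ removes a fraction $\eta$ of each period on the logarithmic scale. The sum in (10) therefore has mean
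$$(1+o(1))(1-\eta)(1-2\eta)\,P(1/K\le G\le K)^2\,\bar s\kappa\,mL^2.$$
Its terms are at most $Cm^{1-\eta}L$ and are independent at distance 3 or more, so its variance is $o(m^2L^4)$. For small $\eta$ and large $K$, inequality (10) thus fails with probability tending to 1. This proves (B).

**(C)** Reveal everything except the order within each pair $(2j-1,2j)$, $j\le m/2$. Give every design $n$ replications, which can only help. The pairs are then independent tests between two equally likely hypotheses.

If a pair has gap at most $n^{-1/2}$, its two hypotheses have divergence at most $\bar a$. The Bretagnolle–Huber inequality [19] bounds its error probability below by $e^{-\bar a}/4$. Averaging over the gaps gives $P({\rm CR})\le(1-cF(n^{-1/2}))^{\lfloor m/2\rfloor}$. ∎

## 5. Sequential Allocation

The algorithm first guesses the order cheaply. It then verifies the guess in short blocks using (3), and finally repairs the parts that remain uncertain. Put
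$$B=\lceil L^{1/20}\rceil,\qquad\varepsilon=1/B,\qquad R=2\bar\sigma\sqrt{B/a},\qquad\log_+y=\max(\log y,0).$$

> **Algorithm 1: Sequential ranking algorithm.**
>
> INPUT: $m$, $n$, $\delta$, $V$, and the scales. Each step uses fresh replications.
>
> **(1) Pilot.** Simulate each design $\lceil\varepsilon L\rceil$ times. Let $x_i$ be the sample means and $x_*$ the $m$th smallest. The *candidates* are the designs with $x_i\le x_*+2R$. Following the pilot order, cut the designs with $x_i<x_*-2R$ into as many blocks of size $B$ as possible. The remaining candidates form the last block.
>
> **(2) Verification.** Test each block $J$, other than the last, for which all pilot spacings inside it and adjacent to it are at least $\varepsilon$. Take weights $w$ attaining $T(x_J)$, and simulate design $i\in J$ exactly $\lceil(1+4\varepsilon)w_iL\rceil$ times. Accept $J$ if the log-likelihood of $x_J$ exceeds that of $\lambda$ by at least $(1+\varepsilon)L$, for every alternative $\lambda$ to $x_J$ with $\max_i|\lambda_i-x_i|\le R$.
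>
> **(3) Repair.** Let $U$ contain the candidates outside accepted blocks, and every candidate whose pilot mean is within $2R$ of that of a candidate in another block.
>
> - If $\delta>0$, simulate each design in $U$ exactly $\lceil16\bar\sigma^2L/(a\delta^2)\rceil$ times, and order $U$ by these sample means.
> - If $\delta=0$, declare all pairs in $U$ open. At levels $t=1,2,\dots$, bring each design that belongs to an open pair up to $\lceil\sigma_it\rceil$ replications. Close an open pair, in the order of its sample means, when
> $$|\bar X_i-\bar X_j|^2>\frac{2(1+\varepsilon)(\sigma_i+\sigma_j)}{at}\log_+\frac nt.$$
>
> OUTPUT: Order two candidates by their pilot means if they share an accepted block or these means differ by more than $2R$. Otherwise both lie in $U$; use Step 3. Report the first $m$. If the comparisons are inconsistent or the budget runs out, report any list.

We analyze the algorithm without the budget cap and then bound the number of replications it uses.

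**Lemma 8.** *Under Assumption 1, suppose that $\mu$ is separated.*

*(i) With probability $1-o(1)$, the candidates include the top $m$ and have means at most $\mu_m+4R$, and every output comparison made by pilot means is correct. Steps 1 and 2 always use $O(mL^{1.1})$ replications.*

*(ii) Suppose that $\delta>0$, or that Assumption 2 and Case A hold. Then Steps 1 and 2 use at most $(T(\mu_{[m]})+o_P(m))L$ replications, and $|U|=o_P(m)$.*

*For $\delta>0$, these bounds are uniform in the means and scales.*

*Proof.* **(i)** By (1), the event $\mathcal E=\{\max_i|x_i-\mu_i|\le R\}$ has probability at least $1-2k/m^2$. On $\mathcal E$ we have $|x_*-\mu_m|\le R$. This gives the claims about the candidates and about pilot differences exceeding $2R$. It also shows that tested blocks lie within the top $m$.

Suppose that a tested block has the wrong pilot order. On $\mathcal E$, the vector $\mu_J$ is one of the alternatives in its test. Given the pilot, the likelihood ratio of $x_J$ to $\mu_J$ has mean 1. So the block is accepted with probability at most $m^{-1-\varepsilon}$. Summing over blocks gives $m^{-\varepsilon}\to0$.

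By (6), each tested block has $T(x_J)\le CB^3$. This gives the cost bound.

**(ii)** Work on $\mathcal E$. Call design $i$ *accurate* if $|x_i-\mu_i|\le\varepsilon^4$. It is inaccurate with probability at most $2\exp(-c\varepsilon^9L)$, which is smaller than every power of $\varepsilon$ for large $m$. So the number $Z$ of inaccurate designs satisfies $B^3Z=o_P(m)$.

Call a tested block *clean* if its members are accurate and no inaccurate design has its true mean between theirs. The spacing condition makes a clean block an interval of true ranks, listed in the correct order, with true gaps at least $\varepsilon/2$. Tested blocks with accurate members occupy disjoint ranges of true means. Hence at most $2Z$ tested blocks are not clean, and their total weight is $o_P(m)$.

For a clean block, apply (4) to weights attaining $T(\mu_J)\le CB^3$. This gives $T(x_J)\le(1+o(1))T(\mu_J)$. Also
$$\sum_{J\text{ clean}}T(\mu_J)\le T(\mu_{[m]})+o(m).$$
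For $\delta>0$ this follows from Lemma 3 and (7), and for $\delta=0$ from superadditivity. The pilot and the rounding cost $o(mL)$. This proves the cost bound.

It remains to count $U$, which has four parts.

*Tested blocks with accurate members that are rejected.* For such a block, (4) gives $D_w(\mu_J,\lambda)\ge1-o(\varepsilon)$ for every alternative to $x_J$. With the sample sizes $N$ of Step 2, it follows that
$$D_N(\mu_J,\lambda)\ge(1+3\varepsilon)L,\qquad D_N(\mu_J,x_J)\le CB^3\varepsilon^8L=o(\varepsilon L).$$
By (9), rejection requires the fluctuation terms to contribute at least $\varepsilon L$. By Lemma 5 and Markov's inequality, this has conditional probability at most
$$\frac{CBR\sqrt{B^3L}}{\varepsilon L}=O(B^4L^{-1/2})=o(1).$$
These blocks therefore contain $o_P(m)$ designs.

*Blocks with an inaccurate member.* They contain at most $BZ=o_P(m)$ designs.

*Untested blocks other than the last.* A pilot spacing below $\varepsilon$ involves an inaccurate design or a design adjacent to a true gap below $2\varepsilon$. So these blocks contain at most $CB(Z+\#\{i:G_i<2\varepsilon\})$ designs. If $\delta>0$, there are no such gaps for large $m$. Otherwise their expected number is at most $4k\varepsilon^2EG^{-2}$. The bound is $o_P(m)$ in both situations.

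*The last block and the designs near block boundaries.* Apart from fewer than $B$ designs, their true means lie in at most $m/B+2$ intervals of length $6R$. For any $\eta>0$, such intervals contain at most
$$(m/B+2)(6R/\eta+1)+\#\{i:G_i<\eta\}$$
designs. Taking $\eta=\varepsilon^{1/4}$ gives $o_P(m)$. ∎

**Theorem 9.** *Under Assumption 1, let $\delta>0$. There is a sequence $\eta_m\to0$ such that, for all scales and every separated $\mu$, Algorithm 1 has $P_\mu({\rm FR})\le\eta_m$ whenever*
$$n\ge\big(T(\mu_{[m]})+\eta_mm\big)\log m.$$

*Proof.* By Lemma 8, Step 3 costs $o_P(mL)$, uniformly in $\mu$. By (1), all its sample means lie within $\delta/2$ of the truth, except with probability $2k/m^2$. Lemma 8 gives the remaining cost and error bounds. The uncapped algorithm does not depend on $n$ when $\delta>0$, so the conclusion holds for every larger budget. ∎

For $\delta=0$, write $\Delta_{ij}=|\mu_i-\mu_j|$ and $\ell(\Delta)=\log_+(n\min(\Delta^2,1))$.

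**Lemma 10.** *Let Assumptions 1 and 2 hold with $\delta=0$.*

*(i) For each fixed $\eta>0$, Step 3 uses at most*
$$Ck+\sum_{\{i,j\}\subset U}\Big[\frac{2(1+\eta)^2(1+\varepsilon)(\sigma_i+\sigma_j)^2\ell(\Delta_{ij})}{a\Delta_{ij}^2}+Y_{ij}\Big]\tag{11}$$
*replications. Here $Y_{ij}\ge0$ has mean at most $C_\eta\Delta_{ij}^{-2}$, conditionally on the instance and on Steps 1 and 2.*

*(ii) The probability of closing some pair wrongly at a level $t\le n$ is at most $Cm/(n\varepsilon^2)$ in Cases A and B. It is at most $Cmn^{-\beta/2}$ in Case C.*

*Proof.* Fix a pair, and put $s=\sigma_i+\sigma_j$ and $\Delta=\Delta_{ij}$. The error in its difference of sample means is a reverse martingale in $t$. By Doob's inequality and (1), the probability that this error exceeds $y$ in a given direction at some level $t\ge t_0$ is at most
$$\exp\{-ay^2t_0/(2s)\}.\tag{12}$$

**(i)** Let
$$t^*=\big\lceil\{1+2(1+\eta)^2(1+\varepsilon)s\ell(\Delta)/a\}\Delta^{-2}\big\rceil.$$
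For $t\ge t^*$, the closing threshold for $|\bar X_i-\bar X_j|$ is at most $\Delta/(1+\eta)$. So the pair is still open after level $t$ with probability at most $e^{-c_\eta\Delta^2t}$. Its closing level $t_{ij}$ therefore satisfies $E(t_{ij}-t^*)_+\le C_\eta\Delta^{-2}$.

Design $i$ stops at level $\max_jt_{ij}\le1+\sum_j(t_{ij}-1)$. Summing its cost over $i\in U$ gives (11).

**(ii)** Fix $r\in(1,2]$, and split the levels into ranges $[t_0,rt_0)$ with $t_0=1,r,r^2,\dots$ and $t_0\le n$. By (12), the pair closes wrongly in one such range with probability at most
$$e^{-c\Delta^2t_0}\,(rt_0/n)^{(1+\varepsilon)/r}.$$
Put $q(t)=Ee^{-ctG^2}\le q(1)<1$. The square of a sum of gaps is at least the sum of their squares, so
$$E\sum_{i<j}e^{-c\Delta_{ij}^2t_0}\le k\sum_{l\ge1}q(t_0)^l\le Cmq(t_0).$$

In Cases A and B, $F(g)\le Cg^2$, so $q(t)\le C/t$. Take $r=1+\varepsilon/2$. The total is at most
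$$C\frac mn\sum_{t_0\le n}(t_0/n)^{\varepsilon/3}\le\frac{Cm}{n\varepsilon^2}.$$
In Case C, $q(t)\le Ct^{-\beta/2}$. Take a fixed $r<2/\beta$. The total is at most $Cm\sum_{t_0\le n}t_0^{-\beta/2}(t_0/n)^{1/r}\le Cmn^{-\beta/2}$. ∎

**Theorem 11.** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

*(A) In Case A, if $n/(mL)$ tends to a finite limit greater than $\tau$, then $P({\rm CR})\to1$.*

*(B) In Case B, if $n/(mL^2)$ tends to a finite limit greater than $\bar s\kappa$, then $P({\rm CR})\to1$.*

*(C) In Case C, if $n/m^{2/\beta}$ tends to a finite positive limit, then $P({\rm FR})\le Cmn^{-\beta/2}+o(1)$, where $C$ does not depend on that limit.*

*Proof.* For $\delta>0$, use Theorems 4 and 9. Now let $\delta=0$. A level above $n$ would exceed the budget. By Lemmas 8 and 10, it therefore suffices to bound the cost.

**(A)** Put $h_i=\sum_{j\ne i}\Delta_{ij}^{-2}$. Jensen's inequality gives $E(G_1+\dots+G_l)^{-2}\le l^{-2}EG^{-2}$. So all the $h_i$ are stochastically dominated by one integrable variable. Since $|U|=o_P(m)$, uniform integrability gives $\sum_{i\in U}h_i=o_P(m)$.

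By (11), Step 3 costs $o_P(mL)$. By Lemma 8 and Theorem 4, the total cost is at most $(\tau+o_P(1))mL$.

**(B)** Steps 1 and 2 cost $o(mL^2)$. By Lemma 8(i), the candidates have ranks at most $m+O_P(R)$.

We have $E(G_1+G_2)^{-2}\le(EG^{-1})^2/4<\infty$. Jensen's inequality then gives $E(G_1+\dots+G_l)^{-2}\le Cl^{-2}$ for $l\ge2$. So nonadjacent pairs contribute $O_P(mL)$ to (11).

With probability tending to 1, every gap satisfies $G_i^{-2}\le m\sqrt L$. Under this truncation,
$$EG^{-2}\sim\kappa L,\qquad E[\ell(G)G^{-2}]\sim\kappa L^2/2.$$
Thus the $Y$ terms of adjacent pairs contribute $O_P(mL)$. Their main terms, summed over the first $\lceil(1+\eta)m\rceil$ gaps or as many as exist, have mean at most $(1+o(1))(1+\eta)^3\bar s\kappa mL^2$. Each term is at most $CmL^{3/2}$, and nonneighboring terms are independent. The variance is therefore $o(m^2L^4)$. Taking $\eta$ small proves (B).

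**(C)** Steps 1 and 2 cost $o(n)$. Some gap is below $n^{-1/2}$ with probability at most $Cmn^{-\beta/2}$.

The renewal function $\sum_lP(G_1+\dots+G_l\le y)$ is at most $Cy^\beta$ for $y\le1$ and at most $Cy$ for $y\ge1$. Summing over dyadic ranges gives
$$E\sum_{i<j}\frac{1+\ell(\Delta_{ij})}{\Delta_{ij}^2}\,\mathbf 1\{\Delta_{ij}\ge n^{-1/2}\}\le Cmn^{1-\beta/2}.$$
By (11) and Markov's inequality, Step 3 costs more than $n/2$ with probability at most $Cmn^{-\beta/2}+o(1)$. ∎

## 6. Comparison of the Allocation Rules

We first locate the threshold of the LD rule.

**Lemma 12.** *Under Assumption 1, fix $\eta>0$ and a sequence of instances. If $n\ge(1+\eta)HL$, the LD rule has $P_\mu({\rm CR})\to1$. If $n\le(1-\eta)HL$, and at most $m/4$ of the first $m-1$ gaps exceed a fixed constant, then $P_\mu({\rm CR})\to0$.*

*Proof.* Chernoff's bound and a union bound give $P_\mu({\rm FR})\le ke^{-n/H}$. This proves the first claim.

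At a minimizer of (2), each design $i<m$ belongs to a tight constraint, since otherwise its weight could be reduced. So at least $(m-1)/2$ adjacent constraints are tight. Discard those with large gaps and keep the larger parity class. This leaves at least $m/8-1$ disjoint pairs. After rounding, each has exponent $r=r_{i,i+1}(N)\le n/H+C$.

For such a pair, put $Y=\bar X_i-\bar X_{i+1}$ and $v=\operatorname{Var}Y$. The cumulant generating function of $Y$ has second derivative in $[v/\bar a,v/a]$. It attains its minimum $-r$ at some $\theta>0$, and hence $\theta^2v\le2\bar ar$.

Under the tilt by $\theta$, the variable $Y$ is centered and log-concave. It is therefore nonnegative with probability at least $1/e$ [20]. By Chebyshev's inequality, it lies in $[0,2\sqrt{v/a}]$ with probability at least $1/e-1/4>0.1$. Undoing the tilt gives
$$P(Y\ge0)\ge0.1\,e^{-r-C\sqrt r}\ge m^{-1+\eta/2}$$
for large $m$. The pairs are independent, so some pair is inverted with probability tending to 1. ∎

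**Theorem 13.** *Let Assumptions 1 and 2 hold, let $m<k=O(m)$, and fix $p\in(0,1)$. As $m\to\infty$, the following hold.*

*(A) In Case A,*
$$n^*(p)\sim\tau\, m\log m,\qquad n^{\rm LD}(p)\sim\tau_{\rm LD}\,m\log m.$$
*We have $\tau\le\tau_{\rm LD}$, with equality if and only if $\delta=0$ and the noise is normal.*

*(B) In Case B,*
$$n^*(p)\sim\bar s\kappa\,m\log^2m,\qquad n^{\rm LD}(p)\sim2n^*(p).$$

*(C) In Case C, $n^*(p)$ has order $m^{2/\beta}$ and $n^{\rm LD}(p)$ has order $m^{2/\beta}\log m$, with constants depending on $p$.*

*In each case Algorithm 1 attains the stated value or order of $n^*(p)$.*

*Proof.* Theorems 7 and 11 give all statements about $n^*(p)$. The gap condition of Lemma 12 holds with probability tending to 1, so it remains to estimate $H$. Theorem 4 does this in Case A.

In Case B, the cheapest weights satisfying one adjacent constraint cost $2(\sigma_i+\sigma_{i+1})^2/G_i^2$. By (8), $H$ is at most the sum of these costs over $i<m$, plus $O_P(1)$. It is at least their sum over the disjoint pairs with $G_i<1/L\le G_{i+1}$.

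Truncate at $G_i^{-2}\le m\sqrt L$, as in the proof of Theorem 11. Both sums then have mean asymptotic to $2\bar s\kappa mL$ and variance $O(m^2L^{3/2})$. Thus $H/(mL)\to2\bar s\kappa$ in probability.

In Case C,
$$c\max_{i<m}G_i^{-2}\le H\le C\sum_{i<m}G_i^{-2}+O_P(1).$$
The variable $G^{-2}$ has a tail asymptotic to $\kappa y^{-\beta/2}$, with $\beta/2<1$. Hence $H/m^{2/\beta}$ is bounded away from zero and infinity in probability. ∎

The results also give the many-design asymptotics of Bechhofer's ranking problem when sequential sampling is allowed. No prior appears in this statement.

**Corollary 14.** *Let the outputs be normal with common known variance $\sigma^2$. Fix $\delta>0$ and $p\in(0,1)$, and let $m<k=O(m)$. The least fixed budget with which a sequential procedure guarantees $P_\mu({\rm CR})\ge p$ for every separated $\mu$ is*
$$(1+o(1))\,\frac{\sigma^2m\log m}{\delta^2}.$$
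*At equal spacing $\delta$, the LD rule needs asymptotically four times this budget.*

*Proof.* In an inversion between separated vectors, the two displacements total at least $2\delta$. So the constant weight $\sigma^2/\delta^2$ is feasible in (3), and Theorem 9 gives the upper bound.

Exchanging two adjacent interior designs is a pinned alternative. It forces $w_i+w_{i+1}\ge2\sigma^2/G_i^2$. Summing over disjoint pairs gives $\tau\ge\sigma^2EG^{-2}$. A guarantee for every separated $\mu$ also holds on average under Assumption 2. Apply Theorem 7(A) with $G$ equal to $\delta$ plus an exponential variable of arbitrarily small mean. This gives the lower bound.

At equal spacing, each adjacent constraint of (2) forces $w_i+w_{i+1}\ge8\sigma^2/\delta^2$, and the constant weight $4\sigma^2/\delta^2$ satisfies it. The remaining constraints cost $O(1)$. So $H\sim4\sigma^2m/\delta^2$, and Lemma 12 applies. ∎

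## 7. Conclusion

Under Assumptions 1 and 2, we have determined the optimal budget for ranking the top $m$ of $O(m)$ designs, to first order in Cases A and B and up to constants in Case C. Among these cases, maximizing the static large deviation rate is first-order optimal exactly when the noise is normal, the gaps can be arbitrarily small, and $EG^{-2}<\infty$.

The LD rule loses for three reasons. A known separation makes wrong orders easier to exclude. Sample means discard information when the noise is not normal. Equalizing exponents wastes replications when a few small gaps dominate the cost.

The results are asymptotic, and the parameters of Algorithm 1 were chosen for the proofs rather than for moderate $m$. We have not determined the optimal constant in Case C, or the critical constant for nonnormal noise. Unknown noise distributions also remain open.

## References

[1] R. E. Bechhofer, "A single-sample multiple decision procedure for ranking means of normal populations with known variances," *Annals of Mathematical Statistics*, vol. 25, pp. 16–39, 1954.

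[2] C. H. Chen, J. Lin, E. Yücesan, and S. E. Chick, "Simulation budget allocation for further enhancing the efficiency of ordinal optimization," *Discrete Event Dynamic Systems*, vol. 10, pp. 251–270, 2000.

[3] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proceedings of the Winter Simulation Conference*, 2004.

[4] H. Xiao and L. H. Lee, "Efficient simulation budget allocation for ranking the top m designs," *Discrete Dynamics in Nature and Society*, vol. 2014, Article ID 195054, 2014.

[5] H. Xiao, L. H. Lee, and K. M. Ng, "Optimal computing budget allocation for complete ranking," *IEEE Transactions on Automation Science and Engineering*, vol. 11, pp. 516–524, 2014.

[6] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," in *Proceedings of the Conference on Learning Theory*, 2023.

[7] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

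[8] Z. Li and Y. Wan, "Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations," arXiv:2611.41669, 2026.

[9] H. Chernoff, "Sequential design of experiments," *Annals of Mathematical Statistics*, vol. 30, pp. 755–770, 1959.

[10] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proceedings of the Conference on Learning Theory*, 2016.

[11] L. J. Hong, G. Jiang, and Y. Zhong, "Solving large-scale fixed-budget ranking and selection problems," *INFORMS Journal on Computing*, vol. 34, pp. 2930–2949, 2022.

[12] S. Katariya, L. Jain, N. Sengupta, J. Evans, and R. Nowak, "Adaptive sampling for coarse ranking," in *Proceedings of AISTATS*, 2018.

[13] Y. Gu and Y. Xu, "Optimal bounds for noisy sorting," in *Proceedings of the ACM Symposium on Theory of Computing*, 2023.

[14] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Transactions on Information Theory*, vol. 60, pp. 7862–7873, 2014.

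[15] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proceedings of the National Academy of Sciences*, vol. 117, pp. 16880–16890, 2020.

[16] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Annals of Statistics*, vol. 15, pp. 1091–1114, 1987.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, pp. 366–389, 1976.

[18] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *Journal of the Royal Statistical Society B*, vol. 30, pp. 499–510, 1968.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, pp. 307–358, 2007.
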